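# FROM CONSISTENT TO EXPONENTIALLY CONSISTENT ESTIMATES OF NONPARAMETRIC FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Z_1,\dots,Z_n$ be iid with an unknown distribution $P$ on a Polish space, and let $T(P)$ take values in a separable metric space. Bai estimated the limiting error probability of nearest neighbor discrimination with deviation probabilities at most $Ce^{-an}$. We ask which functionals can be estimated in this way. Let $P$ range over all distributions, or over Bai's non-atomic class, and suppose that $T$ has an estimate which is consistent in probability. If $T$ is uniformly continuous in total variation, it is shown that another estimate satisfies the exponential bound, even when a small fixed fraction of the sample is altered arbitrarily. The constants and the fraction depend on $P$ and on the accuracy. Without any continuity, Bahadur's bound on the exponent is attained, at all but countably many accuracies, for almost every $P$ under any prescribed prior. For real semicontinuous functionals this holds for every $P$. A necessary and sufficient condition for exponential consistency is given in an arbitrary model. Examples show that continuity cannot replace uniform continuity, and that the exponent must in general depend on $P$.

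## § 1. Introduction

Let $Z_1,Z_2,\dots$ be iid with distribution $P$ on a Polish space $\mathcal Z$, and let $\mathcal M$ be the set of all distributions on $\mathcal Z$. We are given a model $\mathcal P\subset\mathcal M$ and a functional $T$ from $\mathcal P$ into a separable metric space $(S,d)$. An *estimate* is a sequence of Borel maps $T_n:\mathcal Z^n\to S$. It is *consistent* if $T_n\to T(P)$ in probability for every $P\in\mathcal P$. Write

$$e(P,\varepsilon)=\liminf_{n\to\infty}-\frac1n\log P^n\{d(T_n,T(P))>\varepsilon\}.\tag{1}$$

The estimate is *exponentially consistent* if $e(P,\varepsilon)>0$ for all $P\in\mathcal P$ and $\varepsilon>0$.

In discrimination $Z=(X,\theta)$, with $X$ in a Euclidean space and $\theta\in\{1,\dots,s\}$. The error probability of the NN (nearest neighbor) rule tends to

$$R=1-\sum_{i=1}^s\mathbb E\,\eta_i^2(X),\qquad \eta_i(x)=P(\theta=i\mid X=x).$$

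Wagner [19] obtained convergence in probability of the deleted estimate to $R$. Bai [4] proved its exponential consistency whenever $X$ has no atoms; for later bounds see [7]. The same passage from weak to exponential consistency has been made for kernel density estimates [10] and for NN regression [12], each time by an argument fitted to the estimate. Our purpose is to show that the passage is possible in general, provided that the estimate may be changed.

There is one classical obstruction. Let $K(Q,P)$ be the Kullback–Leibler information of $Q$ with respect to $P$. By Bahadur's inequality [2, 3], every consistent estimate satisfies

$$e(P,\varepsilon)\le b(P,\varepsilon):=\inf\{K(Q,P):Q\in\mathcal P,\ d(T(Q),T(P))>\varepsilon\}.\tag{2}$$

Thus some continuity of $T$ is needed. We shall use the distance $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

The usual devices do not give a converse. Taking medians over $k_n$ blocks of data gives a bound $e^{-ck_n}$, but the blocks must grow, so that $k_n=o(n)$. Nor can one substitute an estimate of $P$ into $T$, since no estimate of $P$ is consistent in total variation on $\mathcal M$ [11].

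Call $\mathcal P$ *solid* if $P\in\mathcal P$ and $K(Q,P)<\infty$ imply $Q\in\mathcal P$. Both $\mathcal M$ and Bai's class are solid, and both are $G_\delta$ sets in the weak topology. Indeed, Bai's class is the intersection of the open sets $\{P:P^2(X_1=X_2)<1/j\}$.

**Theorem 1.** *Let $\mathcal P$ be solid and a $G_\delta$ set in the weak topology. Suppose that $T$ is uniformly continuous in total variation and has a consistent estimate. Then there is an estimate $T_n$ with the following property. For each $P\in\mathcal P$ and $\varepsilon>0$ there are $a>0$, $\delta>0$ and $C<\infty$, independent of $n$, such that outside an event of probability at most $Ce^{-an}$,*

$$d(T_n(z),T(P))\le\varepsilon$$

*for every $z\in\mathcal Z^n$ which differs from $(Z_1,\dots,Z_n)$ in at most $\delta n$ coordinates. In particular, $T_n$ is exponentially consistent.*

No rate and no uniformity is required of the given estimate. This separates the theorem from the result of Blanc and Valiant [6] on altered samples, which starts from a procedure already valid over a whole neighborhood of $P$ at a fixed sample size. The constant $C$ cannot in general be made free of $P$ together with $a$, since estimates of the Bayes error converge arbitrarily slowly [1].

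We next consider the best exponent. Call an estimate *efficient at $P$* if $e(P,\varepsilon')\ge b(P,\varepsilon)$ whenever $\varepsilon'>\varepsilon>0$. For a consistent estimate this gives equality in (2) at all but countably many $\varepsilon$, because $b$ is monotone. The bound is attained in convex exponential families, but need not be attainable in other parametric families [16]. For functionals on $\mathcal M$ which are continuous under setwise convergence, efficiency follows from Sanov's theorem [14]. The functional $R$ is not of this kind. Barron [5] studied the related question of exponential tests for a single hypothesis.

A *statistic* of order $r$ is a Borel function $h:\mathcal Z^r\to[0,1]$, and we put $h(P)=\int h\,dP^r$. A sequence $H=(h_1,h_2,\dots)$ of statistics defines on $\mathcal M$ the pseudometric

$$\rho_H(P,Q)=\sum_j2^{-j}|h_j(P)-h_j(Q)|.\tag{3}$$

**Theorem 2.** *Let $\mathcal P$ be solid.*

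(a) *Suppose that $\mathcal P$ is a Borel set and that $T$ has a consistent estimate. For every Borel probability measure $\Pi$ on $\mathcal P$, there is a consistent estimate which is efficient at $\Pi$-almost every $P$.*

(b) *Suppose that $T$ is real and is upper or lower semicontinuous for some $\rho_H$. Then there is a consistent estimate which is efficient at every $P\in\mathcal P$.*

**Corollary.** *Let $X$ take values in any Polish space, and let $(X,\theta)$ have any distribution, atoms being allowed. Then $R$ and the Bayes error have consistent estimates which are efficient at every distribution. Their exponents are at least $\varepsilon^2/2$ and $2\varepsilon^2$, respectively.*

Both theorems rest on a description of the attainable exponents. Put

$$B(P,a)=\{Q\in\mathcal M:K(Q,P)\le a\},\qquad 0\le a<\infty,$$

so that $B(P,0)=\{P\}$. For $F\subset\mathcal M$ consider the condition

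$$B(P,a)\subset F,\qquad d(T(Q),T(P))\le\varepsilon\quad\text{for all }Q\in F\cap\mathcal P.\tag{4}$$

A *frame* for $T$ is a countable family of sets, all closed for one $\rho_H$, such that for each $P\in\mathcal P$ and $\varepsilon>0$ some member satisfies (4) with $a=0$. Let $c(P,\varepsilon)$ be the supremum of those $a$ for which some member satisfies (4).

**Theorem 3.** *Let $\mathcal P$ and $T$ be arbitrary.*

(a) *For every consistent estimate there is a frame with $c(P,\varepsilon')\ge e(P,\varepsilon)$ for all $P\in\mathcal P$ and $\varepsilon'>\varepsilon>0$.*

(b) *For every frame there is a strongly consistent estimate with $e(P,\varepsilon)>0$ whenever $c(P,\varepsilon)>0$. If $\mathcal P$ is solid, then $e(P,\varepsilon)\ge c(P,\varepsilon)$.*

*Hence $T$ has an exponentially consistent estimate if and only if it has a frame with $c>0$ everywhere.*

The part of Theorem 3 concerning plain consistency is a form of the theorem of Le Cam and Schwartz [17]. Testing a list of closed sets in order is an idea found in Dembo and Peres [9]. The main new step is Lemma 5, where a category argument enlarges the closed sets until they contain information balls. Our estimates are constructed to prove existence. They differ from the deleted estimate, and nothing is claimed about the cost of computing them.

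## § 2. Some Lemmas

We use the standard properties of $K$: convexity, joint lower semicontinuity in the weak topology, the chain rule, Pinsker's inequality $\|Q-P\|^2\le K(Q,P)/2$, and

$$Q(A)\log\frac1{P(A)}\le K(Q,P)+\log2.\tag{5}$$

Fix $H$, let $r_j$ be the order of $h_j$, and write $\rho=\rho_H$. Enlarging $H$ keeps closed sets closed. When computing distances, we regard $P$ as the point $(h_j(P))_j$ of the compact cube $[0,1]^{\mathbb N}$, with metric $\rho(u,v)=\sum2^{-j}|u_j-v_j|$.

Let $U_n$ be the random point of the cube whose $j$-th coordinate is the average of $h_j$ over all ordered $r_j$-tuples of observations with distinct indices. This coordinate is $0$ if $n<r_j$. Put

$$\sigma(t)=\sum_j2^{-j}\min(1,r_jt).$$

Then $\sigma(t)\to0$ as $t\to0$, and $\rho(P,Q)\le\sigma(\|P-Q\|)$. Altering at most $tn$ observations moves $U_n$ by at most $\sigma(t)$. Also, for $t>0$,

$$\rho(Q,B(P,a))\le\sigma(\sqrt t)\qquad\text{if }Q\in B(P,a+t).\tag{6}$$

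Indeed, $(aQ+tP)/(a+t)$ lies in $B(P,a)$, and by Pinsker's inequality its total variation distance from $Q$ is at most $\sqrt t$.

**Lemma 1.** *Every $B(P,a)$ is compact for $\rho$.*

*Proof.* The densities $g=dQ/dP$, $Q\in B(P,a)$, form a convex, closed, uniformly integrable subset of $L^1(P)$. By the Dunford–Pettis theorem, any sequence of them has a subsequence $g_N$ converging weakly to a member $g$. For each $r$, the product densities $g_N^{\otimes r}$ have information at most $ra$, so they are uniformly integrable. Their integrals over rectangles converge to those of $g^{\otimes r}$. Hence they converge weakly in $L^1(P^r)$, and $h(g_NP)\to h(gP)$ for every statistic $h$. ∎

**Lemma 2.** *Put $\lambda_m=\sigma(\sqrt{2/m})$. For iid observations, $\mathbb E\rho(U_m,P)\le\lambda_m$. For exchangeable observations and $m\le n$, $\mathbb E\rho(U_m,U_n)\le\lambda_m$.*

*Proof.* Consider one coordinate $u_m$, belonging to a statistic $h$ of order $r$. We may assume $m\ge2r$, since otherwise $r\sqrt{2/m}\ge1$. Put $q=\mathbb E\,h(Z_1,\dots,Z_r)h(Z_{r+1},\dots,Z_{2r})$. At most a fraction $r^2/m$ of the pairs of $r$-tuples overlap, so $|\mathbb Eu_m^2-q|\le r^2/m$.

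In the iid case $q=h(P)^2$, and thus $\operatorname{Var}u_m\le r^2/m$. In the exchangeable case $\mathbb Eu_mu_n=\mathbb Eu_n^2$, and thus

$$\mathbb E(u_m-u_n)^2=\mathbb Eu_m^2-\mathbb Eu_n^2\le2r^2/m.$$

Take square roots and sum over the coordinates. ∎

The next lemma is a Sanov bound which is uniform in $P$. For fixed $P$, large deviations of such averages are treated in [13]. The proof combines Csiszár's conditioning argument [8] with the device of revealing a few coordinates to make the others nearly independent, as in [18].

**Lemma 3.** *There are positive numbers $\gamma_n\to0$ and integers $n(a)$, depending only on $H$, such that for every $P\in\mathcal M$,*

$$P^n\{\rho(U_n,B(P,a))>\gamma_n\}\le e^{-an}\qquad(a\ge0,\ n\ge n(a)),\tag{7}$$

$$P^n\{\rho(U_n,P)>\gamma_n\}\le e^{-\sqrt n}\qquad(n\ge1).\tag{8}$$

*Proof.* Fix $A<\infty$ and $\gamma>0$. We first prove (7) with $\gamma$ in place of $\gamma_n$, for all $P$, all $a\le A$, and all $n$ beyond a bound depending only on $A,\gamma,H$. Choose $\eta\in(0,1)$ with

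$$\eta+(A+4)\sqrt\eta+\sigma(2\eta^{1/4})<\gamma.\tag{9}$$

Then choose integers $m,L$ with $2\lambda_m\le\eta/2$ and $\sqrt{m(A+2)/L}\le\eta/2$. Cover the cube by finitely many balls of radius $\eta$.

Suppose that the assertion fails for $P,a,n$. If $n$ is large, then for one of the centers $u$ the symmetric event

$$G=\{\rho(U_n,B(P,a))>\gamma,\ \rho(U_n,u)\le\eta\}$$

has probability at least $e^{-(a+\eta)n}$. The measure $\mu=P^n(\cdot\mid G)$ is exchangeable, and $K(\mu,P^n)\le(a+\eta)n$. Expectations below refer to $\mu$.

Let $\pi_i$ be the conditional distribution of $Z_{i+1}$ given $Z_1,\dots,Z_i$, and put $k_i=\mathbb EK(\pi_i,P)$. By exchangeability $\pi_i=\mathbb E(\pi_{i+1}\mid Z_1,\dots,Z_i)$, so $k_i$ is nondecreasing. The chain rule gives $\sum_{i<n}k_i\le(a+\eta)n$. Hence, for large $n$,

$$k_{Lm}\le\frac{(a+\eta)n}{n-Lm}\le a+2\eta.$$

Some $i\in\{0,m,\dots,(L-1)m\}$ therefore satisfies $k_{i+m}-k_i\le(A+2)/L$.

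Let $\nu$ be the conditional distribution of $(Z_{i+1},\dots,Z_{i+m})$ given $Z_1,\dots,Z_i$. All its marginals equal $\pi_i$. Thus

$$\mathbb EK(\nu,\pi_i^m)=\mathbb EK(\nu,P^m)-mk_i=\sum_{l=0}^{m-1}(k_{i+l}-k_i)\le\frac{m(A+2)}L,$$

and so $\mathbb E\|\nu-\pi_i^m\|\le\eta/2$. Since $0\le\rho\le1$, the first part of Lemma 2 gives

$$\rho(\pi_i,u)\le\lambda_m+\|\nu-\pi_i^m\|+\int\rho(U_m,u)\,d\nu.$$

By its second part, the last term has expectation at most $\lambda_m+\eta$. Consequently $\mathbb E\rho(\pi_i,u)\le2\eta$, and

$$\mathbb E\{K(\pi_i,P)+\eta^{-1/2}\rho(\pi_i,u)\}\le a+4\sqrt\eta.$$

Some value $Q$ of $\pi_i$ then satisfies $K(Q,P)\le a+4\sqrt\eta$ and $\rho(Q,u)\le(A+4)\sqrt\eta$. By (6) and (9), $\rho(U_n,B(P,a))<\gamma$ on $G$. This is a contradiction.

Apply this result with $A=q$ and $\gamma=1/q$, $q=1,2,\dots$. For $q=1$ it holds for every $n$. We obtain integers $q_n\to\infty$ such that (7) holds with $1/q_n$ in place of $\gamma_n$ for all $a\le q_n$. Put $\gamma_n=1/q_n+\sigma(n^{-1/4})$. This gives (7), and the choice $a=n^{-1/2}$ gives (8). ∎

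**Lemma 4.** *Every sequence of statistics can be enlarged to a sequence $H$ with the following properties.*

(i) *The topology of $\rho_H$ on $\mathcal M$ is Polish and is finer than the weak topology.*

(ii) *If $P_N\to P$ and $Q\in B(P,a)$, there are $Q_N\in B(P_N,a)$ with $Q_N\to Q$. Both limits refer to $\rho_H$.*

*Proof.* We use two operations on a countable family of statistics.

For the first, give each $\mathcal Z^n$ a finer Polish topology, with the same Borel sets, in which all members of order $n$ are continuous. This is possible because a Borel map from a Polish space into a second countable space can always be made continuous by such a refinement [15, Theorem 13.11]. For each $n$, add countably many statistics which are continuous in the new topology and determine its weak convergence.

The enlarged family induces on $\mathcal M$ the topology of the embedding $P\mapsto(P^n)_{n\ge1}$ into a product of Polish spaces of measures. The image is closed. Indeed, if $P_N^n\to\mu_n$ for every $n$ in the new sense, then the same holds in the ordinary weak sense, so $\mu_n=\mu_1^n$. Hence this topology satisfies (i).

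The second operation adds, for each $n$, all finite products of coordinates of $U_n$, as statistics of order $n$.

Alternate the two operations, and let $H$ be the union of the families obtained. Its topology is generated by an increasing sequence of Polish topologies. It is thus the topology of the closed diagonal in their product, and (i) follows. Also, $H$ is stable under the second operation. Therefore $P_N\to P$ implies that, for fixed $n$, all mixed moments of $U_n$ converge. So the distribution of $U_n$ on the cube converges weakly.

To prove (ii), fix $t>0$ and put $G_n=\{\rho(U_n,Q)<2\gamma_n\}$. By (8), $Q^n(G_n)\to1$. By (5), $P^n(G_n)>e^{-(a+t)n}$ for all large $n$. Fix such an $n\ge n(a+t)$. Since $G_n$ is defined by an open ball, $P_N^n(G_n)>e^{-(a+t)n}$ for all large $N$. By (7), $G_n$ then meets the event $\{\rho(U_n,B(P_N,a+t))\le\gamma_n\}$. With (6), this gives

$$\limsup_{N\to\infty}\rho(Q,B(P_N,a))\le3\gamma_n+\sigma(\sqrt t).$$

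Let $n\to\infty$ and then $t\to0$. ∎

Write $\omega(t)=\sup\{d(T(P),T(Q)):P,Q\in\mathcal P,\ \|P-Q\|\le t\}$.

**Lemma 5.** *Let $\mathcal P$ be solid and a weak $G_\delta$ set, and let $\omega(t)\to0$ as $t\to0$. If $T$ has a frame, then it has a frame with $c(P,\varepsilon)>0$ for all $P\in\mathcal P$ and $\varepsilon>0$.*

*Proof.* Enlarge the sequence $H$ of the given frame as in Lemma 4. All topological terms now refer to $\rho_H$. In this topology $\mathcal P$ is Polish.

Fix $\varepsilon>0$ and choose $\beta>0$ with $\omega(\beta)\le\varepsilon$. The frame provides nonempty relatively closed sets $\mathcal P_1,\mathcal P_2,\dots$ which cover $\mathcal P$ and on each of which $T$ has oscillation at most $\varepsilon$. Fix one of them, $\mathcal P_j$, and a point $\tau\in T(\mathcal P_j)$.

For $A\subset\mathcal P_j$, let $[A]_a$ be the closure in $\mathcal M$ of $\bigcup_{P\in A}B(P,a)$. Call $A$ *good* if, for some $a>0$,

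$$d(T(Q),\tau)\le4\varepsilon\qquad\text{for all }Q\in[A]_a\cap\mathcal P.\tag{10}$$

(i) We show that every nonempty $D\subset\mathcal P_j$ has a nonempty relatively open subset which is good.

A *chain* with steps $a_1,\dots,a_l$ is a sequence $P_0,\dots,P_l$ such that

$$P_i\in B(P_{i-1},a_i),\qquad\sum_i\sqrt{a_i}<\beta.$$

By solidity, a chain starting in $\mathcal P$ stays in $\mathcal P$. By Pinsker's inequality, the values of $T$ at its two ends are within $\varepsilon$ of each other. Let $E$ be the set of ends of chains starting in $D$. Then $d(T,\tau)\le2\varepsilon$ on $E$.

The closure $\bar E$ of $E$ in $\mathcal P$ is a nonempty Polish space. By Baire's theorem, there is an open $V\subset\mathcal M$ such that $V\cap\bar E$ is nonempty and lies in one of the sets $\mathcal P_i$. Since $V$ meets $E$,

$$d(T,\tau)\le3\varepsilon\qquad\text{on }V\cap\bar E.\tag{11}$$

Take a chain from some $P\in D$ into $V$, with steps $a_1,\dots,a_l$. Let $W$ be the set of all points of $\mathcal M$ from which a chain with these steps reaches $V$. Then $P\in W$, and $W$ is open by repeated use of Lemma 4 (ii).

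Let $A=\{P'\in D:\rho(P',P)<t\}$. Every point of $[A]_a$ is within $t+\sigma(\sqrt a)$ of $P$. So we can choose $t,a>0$ such that

$$[A]_a\subset W,\qquad\sqrt a+\sum_i\sqrt{a_i}<\beta.$$

Now let $Q\in[A]_a\cap\mathcal P$. A chain with steps $a_1,\dots,a_l$ leads from $Q$ to some $Q'\in V\cap\mathcal P$. Choose $P_N\in A$ and $Q_N\in B(P_N,a)$ with $Q_N\to Q$. By Lemma 4 (ii), there are chains with the same steps from $Q_N$ to points $Q_N'\to Q'$. Putting $P_N$ in front of these chains shows that $Q_N'\in E$. Hence $Q'\in V\cap\bar E$. Since $d(T(Q),T(Q'))\le\varepsilon$, (11) gives (10).

(ii) We show that $\mathcal P_j$ is a countable union of good sets.

Let $O$ be the union of all relatively open subsets of $\mathcal P_j$ which are such unions. By second countability, $O$ is one too. Suppose that $D=\mathcal P_j\setminus O$ is nonempty. By (i), there is an open $V'$ such that $V'\cap D$ is nonempty and good. Subsets of good sets are good, so

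$$V'\cap\mathcal P_j=(V'\cap D)\cup(V'\cap O)$$

is a countable union of good sets. It therefore lies in $O$, which is impossible.

(iii) For each good set $A$ in (ii), take a set $[A]_a$ satisfying (10). For every $P\in A$ it contains $B(P,a)$, and $T$ is within $5\varepsilon$ of $T(P)$ on $[A]_a\cap\mathcal P$. Collecting these sets over all $j$ and over $\varepsilon=1,\frac12,\frac13,\dots$, we obtain the required frame. ∎

## § 3. The Proofs of the Theorems

We shall twice use the following rule. Sets $J_1,J_2,\dots\subset S$ are given, and the sample *accepts* certain indices in $\{1,\dots,n\}$, each on a Borel event. Take the largest $i^*\le n$ such that the sets $J_j$ with $j\le i^*$ accepted have a common point. Let $T_n$ be such a point, chosen in advance for each finite set of indices. An intersection over no indices means $S$. Then $T_n$ is Borel, and

$$\text{if $i$ is accepted and the accepted $J_j$, $j\le i$, have a common point, then }T_n\in J_i.\tag{12}$$

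*Proof of Theorem 3.* (a) Let $\mathcal J$ be the family of closed balls in $S$ with rational radii and centers in a countable dense set. For $J\in\mathcal J$, rational $q\in(0,1)$ and $l\ge1$, put

$$F(J,q,l)=\{Q\in\mathcal M:Q^n(T_n\notin J)\le q\text{ for all }n\ge l\}.$$

These sets are closed when $H$ lists the indicators of the events $\{T_n\notin J\}$. By consistency, $T(Q)\in J$ for every $Q\in F(J,q,l)\cap\mathcal P$.

Given $P$ and $\varepsilon<\varepsilon'$, choose $J\in\mathcal J$ lying between the closed balls about $T(P)$ of radii $\varepsilon$ and $\varepsilon'$. Then $P\in F(J,\frac12,l)$ for large $l$, so the family is a frame. If $0\le a<a'<e(P,\varepsilon)$, then (5) gives

$$\sup_{Q\in B(P,a)}Q^n(T_n\notin J)\le\frac{an+\log2}{a'n}$$

for all large $n$. Thus $B(P,a)\subset F(J,q,l)$ for suitable $q,l$, and $c(P,\varepsilon')\ge a$.

(b) List the frame as $F_1,F_2,\dots$ and put $J_i=T(F_i\cap\mathcal P)$. Accept $i\le n$ when $\rho(U_n,F_i)\le\gamma_n$.

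Suppose that $F_i$ satisfies (4), and write $B=B(P,a)$. Let $I\subset\{1,\dots,i\}$ be such that $B\cap\bigcap_{j\in I}F_j$ is empty. By Lemma 1, the function $\max_{j\in I}\rho(\cdot,F_j)$ has a positive minimum on $B$. For large $n$, all these finitely many minima exceed $2\gamma_n$. On the event $\{\rho(U_n,B)\le\gamma_n\}$, the index $i$ is then accepted, and the accepted sets $F_j$, $j\le i$, have a common point $Q\in B$. If $Q$ can be taken in $\mathcal P$, then (12) gives $d(T_n,T(P))\le\varepsilon$.

For $a=0$ we have $Q=P$, so (8) and the Borel–Cantelli lemma give strong consistency. If $\mathcal P$ is solid, then $Q\in\mathcal P$ for every $a$, and (7) gives $e(P,\varepsilon)\ge a$.

For a general model and $a>0$, first decrease $a$, keeping it positive, until $B(P,a)$ misses every $F_j$, $j\le i$, which does not contain $P$. This is possible by (6). We can then take $Q=P$, and (7) gives $e(P,\varepsilon)>0$. ∎

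*Proof of Theorem 1.* By Theorem 3 (a) and Lemma 5, there is a frame with $c>0$ everywhere. Theorem 3 (b) already gives an exponentially consistent estimate. To allow altered observations, we change the acceptance rule.

List as $(F_i,a_i)$ all pairs consisting of a member of the frame and a positive rational number. Let $J_i$ consist of the points within $\omega(\sqrt{a_i})$ of some point of $T(F_i\cap\mathcal P)$. Choose $\delta_i\in(0,\frac12)$ so small that

$$\binom n{\lfloor\delta_in\rfloor}\le e^{a_in/4}\qquad\text{for all }n,$$

and put $n_i=n-\lfloor\delta_in\rfloor$. Accept $i\le n$ if some subsample of size $n_i$ satisfies $\rho(U_{n_i},F_i)\le\gamma_{n_i}$.

Given $P$ and $\varepsilon$, choose $i$ such that $(F_i,a_i)$ satisfies (4) and $\omega(\sqrt{a_i})\le\varepsilon$. Then $J_i$ contains $T(P)$ and lies within $2\varepsilon$ of it. Let $G_n$ be the event that, for every $j\le i$, every subsample of size $n_j$ of the true sample satisfies $\rho(U_{n_j},B(P,a_j))\le\gamma_{n_j}$. Since $n_j\ge n/2$, (7) gives, for large $n$,

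$$P^n(G_n^c)\le\sum_{j\le i}e^{-a_jn/4}.\tag{13}$$

Suppose that $G_n$ occurs and that $z$ differs from the sample in at most $\delta n$ coordinates, where $\delta\le\delta_i$. Then $z$ has an unaltered subsample of size $n_i$, so $z$ accepts $i$.

Consider $j<i$ with $T(P)\notin J_j$. By solidity and the definition of $J_j$, the sets $B(P,a_j)$ and $F_j$ are disjoint. By Lemma 1, their distance $d_j$ is positive. Every subsample of $z$ of size $n_j$ satisfies

$$\rho(U_{n_j},B(P,a_j))\le\gamma_{n_j}+\sigma(2\delta).$$

Choose $\delta>0$ so small that $\sigma(2\delta)<d_j$ for each of these finitely many $j$. For large $n$, none of them is accepted.

Thus $T(P)$ belongs to every accepted $J_j$ with $j\le i$, and (12) gives $d(T_n(z),T(P))\le2\varepsilon$. Together with (13), this proves the theorem, the finitely many small $n$ being absorbed in $C$. ∎

*Proof of Theorem 2.* By Theorem 3 (b), it suffices to find a frame with $c(P,\varepsilon')\ge b(P,\varepsilon)$ for all $\varepsilon'>\varepsilon$ and all $P$ in question. By solidity,

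$$d(T,T(P))\le\varepsilon\ \text{ on }B(P,a)\subset\mathcal P,\qquad\text{if }a<b(P,\varepsilon)\text{ or }a=0.\tag{14}$$

(a) The functional $T$ is Borel, since for each $\tau\in S$,

$$\min\{1,d(T(P),\tau)\}=\lim_n\int\min\{1,d(T_n,\tau)\}\,dP^n.$$

For rational $a>0$ and $J\in\mathcal J$, put $D(a,J)=\{P\in\mathcal P:T(B(P,a))\subset J\}$. Its complement in $\mathcal P$ is the projection of the Borel set

$$\{(P,Q)\in\mathcal P^2:K(Q,P)\le a,\ T(Q)\notin J\}.$$

This projection is analytic, so $D(a,J)$ is $\Pi$-measurable. Hence $D(a,J)$ is the union of a null set and countably many weakly compact sets $A$.

For each such $A$, the set $\bigcup_{P\in A}B(P,a)$ is weakly closed, by the joint lower semicontinuity of $K$. The functional $T$ maps it into $J$. Add all these sets to the frame of Theorem 3 (a), and add to $H$ a sequence of continuous functions determining weak convergence.

Let $P$ lie outside the countably many null sets. Take a positive rational $a<b(P,\varepsilon)$, and choose $J$ between the balls about $T(P)$ of radii $\varepsilon$ and $\varepsilon'$. By (14), $P\in D(a,J)$, so $P$ lies in one of its compact sets $A$. Hence $c(P,\varepsilon')\ge a$.

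(b) We may suppose that $T$ is upper semicontinuous. Fix a countable base of $(\mathcal M,\rho_H)$, and consider the sets

$$\overline{\{Q\in\mathcal P:T(Q)\ge u\}}\cap\bar V,\tag{15}$$

where $u$ is rational and $V$ is a finite union of basic sets. At the points of $\mathcal P$ in (15) we have $T\ge u$.

Let $a$ be as in (14). Choose rational $u\in(T(P)-\varepsilon',T(P)-\varepsilon)$. Every point of $B(P,a)$ has a basic neighborhood on whose closure in $\mathcal P$ we have $T<T(P)+\varepsilon'$. By Lemma 1, finitely many of them cover $B(P,a)$. With their union as $V$, the set (15) satisfies (4) for $a$ and $\varepsilon'$. So these sets form the required frame. ∎

*Proof of the Corollary.* Take a countable algebra generating the Borel sets of the space of $X$. Then

$$R=\inf_f\mathbb E\sum_{i=1}^s\big(I_{(\theta=i)}-f_i(X)\big)^2,$$

where $f$ runs over the simple functions on this algebra whose values are rational probability vectors. Likewise, the Bayes error is the infimum of $P(g(X)\ne\theta)$ over the rules $g$ which are simple on the algebra. Both functionals are countable infima of expectations of bounded functions, so Theorem 2 (b) applies. Their Lipschitz constants in total variation are at most $2$ and $1$. Pinsker's inequality gives the stated exponents. ∎

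**Remark 1.** The conclusion of Theorem 1 forces $T$ to be continuous in total variation. Indeed, if $\|Q-P\|<\delta$, samples from $P$ and $Q$ can be coupled so that they differ in at most $\delta n$ places with probability tending to one. Continuity also makes $b$ positive everywhere. Nevertheless, it does not suffice even for exponential consistency.

**Example 1.** Let $Z=(\theta,\xi_1,\xi_2,\dots)$ be a sequence of bits, and let $\mathcal P=\mathcal M$. Put $p=P(\theta=1)$, $m_j=P(\xi_j=1)$, $\Delta_j=m_j-\sup_{i>j}m_i$ and $\varphi(x)=(1-|4x-2|)^+$. Define

$$T(P)=\sum_j\varphi\big(j(p-\tfrac12)\big)(4\Delta_j-1)^+.$$

If $\|Q-P\|\le\frac1{16}$, only indices with $\Delta_j(P)>\frac18$ contribute to $T(Q)$, and there are at most eight of them. So $T$ is locally Lipschitz.

To estimate $T$, substitute frequencies and restrict the indices to $j\le n^{1/4}$ and $i\le n$. If $p=\frac12$, the result is $0$ with probability tending to one. If $p\ne\frac12$, only boundedly many $j$ matter, and the first $n$ frequencies converge uniformly in probability. Hence this estimate is consistent.

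Now let $T_n$ be any consistent estimate. For $\alpha\subset\mathbb N$, let $P_\alpha$ make $\xi_j=1$ for $j\in\alpha$, all other bits being independent and fair. For finite $\alpha$ with maximum $j$, obtain $Q_\alpha$ from $P_\alpha$ by changing $p$ to $\frac12+\frac1{2j}$. Then

$$T(P_\alpha)=0,\qquad T(Q_\alpha)=1,\qquad K(Q_\alpha,P_\alpha)\le j^{-2}.$$

We construct $\alpha_l=\{j_1<\dots<j_l\}$ inductively. Given $\alpha_l$, choose $n_l\ge l$ such that $\{T_{n_l}>\frac12\}$ has probability at least $\frac12$ under $Q_{\alpha_l}$. By (5), this event contains a compact set $A_l$ with

$$P_{\alpha_l}^{n_l}(A_l)>\tfrac15\exp(-2n_l/j_l^2).\tag{16}$$

For fixed $n$, the measure $P^n_{\alpha_l\cup\{j\}}$ is $P^n_{\alpha_l}$ conditioned on an event of probability $2^{-n}$. As $j\to\infty$, that event becomes asymptotically independent of any fixed event. So $j_{l+1}$ can be chosen such that the strict inequalities for $A_1,\dots,A_l$ persist under $P_{\alpha_{l+1}}$.

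Put $\alpha=\bigcup\alpha_l$. Then $P_{\alpha_l}\to P_\alpha$ weakly. Since the $A_l$ are closed, (16) holds with $\ge$ under $P_\alpha$ for every $l$. Hence $e(P_\alpha,\frac12)=0$. On the other hand, every $Q\ll P_\alpha$ has $m_j=1$ infinitely often, so $T(Q)=0$. Thus $b(P_\alpha,\frac12)=\infty$.

The same example shows that solidity cannot be omitted from Theorem 1. Restrict $T$ to the $P_\alpha$ with $\alpha$ infinite and the $Q_\alpha$ with $\alpha$ finite and nonempty. This model is a weakly compact set with countably many points removed, so it is a $G_\delta$ set. The members of its first part are singular to those of its second, so $T$ is Lipschitz on it. The argument above still applies.

**Remark 2.** For a Lipschitz functional, $b(P,\varepsilon)$ has a positive lower bound free of $P$. One might therefore expect such a bound for $a$ in Theorem 1. This is false. In particular, the null set in Theorem 2 (a) cannot be removed even for Lipschitz functionals.

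**Example 2.** Let $Z=(\kappa,y,\xi)$, where $\kappa\ge2$ is an integer, $y=(y_v)_{v\ge1}$ is a sequence of nonnegative integers, and $\xi=(\xi_{vu})$, $v\ge1$, $1\le u\le4^v$, is an array of bits. Use the product topology on $\mathcal Z$ and the weak topology on $\mathcal P=\mathcal M$. Put

$$x_v=\max_uP(\xi_{vu}=1),\qquad\Delta=\sup_v\operatorname{dist}(x_v,\{\tfrac12,1\}),\qquad\alpha=\{v:x_v>\tfrac34\}.$$

If $\alpha$ is finite, put $T(P)=0$. If $\alpha=\{v_1<v_2<\cdots\}$ is infinite, let $\zeta_l$ be the indicator of $\{y_{v_l}=v_{l+1}\}$, and let $P'$ be the distribution of $(\kappa,\zeta_1,\zeta_2,\dots)$. Let $\nu_k$ be the distribution under which $\kappa=k$ and the $\zeta_l$ are iid with mean $1/k$. Define

$$T(P)=(1-8\Delta)^+\sup_k\big(1-\|P'-\nu_k\|\big).$$

(i) *$T$ is Lipschitz.* Put $t=\|P-Q\|$. If $P$ and $Q$ have the same $\alpha$, then $|T(P)-T(Q)|\le9t$. Otherwise, for some $v$, both values of $x_v$ are within $t$ of $\frac34$. Then both values of $T$ lie in $[0,8t]$.

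(ii) *$T$ has a consistent estimate.* On the closed set $G=\{\Delta\le\frac18\}$, each condition $v\in\alpha$ is relatively open and closed. So the subset $G_\infty$ where $\alpha$ is infinite is a $G_\delta$ set, and $T=0$ outside it. On $G_\infty$ the map $P\mapsto P'$ is continuous. Each term $1-\|P'-\nu_k\|$ is thus upper semicontinuous there, and it is at most $P(\kappa=k)$. By tightness of $\kappa$ along convergent sequences, $T$ is upper semicontinuous on $G_\infty$. Hence every set $\{T<t\}$ is an $F_\sigma$ set.

If $T(P)>0$, then $P'\ge g\nu_k$ for some $k$ and some $g\ge0$ with positive integral. Therefore

$$\liminf_lP(\zeta_l=1)\ge\frac1k\int g\,d\nu_k>0.$$

So, for some $w$ and some rational $q>0$, $P$ belongs to the set of members of $G$ with the following property: $w\in\alpha$, and for each $v\in\alpha$ with $v\ge w$ there is $v'\in\alpha$ with $v'>v$ and $P(y_v=v')\ge q$. This set lies in $G_\infty$. It is closed, because tightness of $y_v$ keeps $v'$ bounded along a convergent sequence. Its intersections with the sets $\{T\ge t'\}$ are closed as well. Hence every set $\{T>t\}$ is an $F_\sigma$ set.

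The closed pieces of the inverse images of rational open intervals now form a frame, and Theorem 3 (b) applies.

(iii) *Every consistent estimate has $\inf_Pe(P,\frac12)=0$.* Fix $k$. For $f\in\prod_v\{v+1,v+2,\dots\}$, put $v_1=1$ and $v_{l+1}=f(v_l)$. For $u=(u_v)$ with $1\le u_v\le4^v$, define $P_{f,u}$ as follows. The coordinates are independent and $\kappa=k$. Each $y_v$ equals $f(v)$ with probability $1/k$ and is $0$ otherwise. The bit $\xi_{vu_v}$ equals $1$ for $v\in\{v_1,v_2,\dots\}$, and all other bits are fair. Then $T(P_{f,u})=1$.

Obtain $Q_{f,u,l}$ from $P_{f,u}$ by setting $y_{v_l}=0$ and making all bits in the rows $v>v_l$ fair. Then $T(Q_{f,u,l})=0$. Let the $u_v$ be independent and uniform. By consistency and dominated convergence, there is a least $n=n_l(f)\ge l$ such that

$$\mathbb E_uQ^n_{f,u,l}(T_n<\tfrac12)\ge1-2^{-l}.\tag{17}$$

The function $n_l$ is Borel and does not depend on the value $f(v_l)$.

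For each $L$, consider the Borel set of those $f$ with $f(v_l)>n_l(f)+l$ for some $l\ge L$. We claim that it is comeager. Any basic open set can be shrunk so that $v_1,\dots,v_l$ are determined for some $l\ge L$, while $f(v_l)$ is still free. There $n_l$ is constant on a nonmeager set of the other coordinates, and we may choose $f(v_l)$ as large as we please. So the set is nonmeager in every basic open set, which proves the claim. By Baire's theorem, we can fix $f$ with $v_{l+1}>n_l+l$ for infinitely many $l$.

Take such an $l$ and $n=n_l$. Condition $P^n_{f,u}$ on the event that $y_{v_l}=0$ in all observations, which has probability $(1-1/k)^n$. After averaging over $u$, the result differs from $\mathbb E_uQ^n_{f,u,l}$ only in the independent rows $v\ge v_{l+1}$. For row $v$, the $\chi^2$ distance from fair bits is at most $2^n4^{-v}$. The total variation distance is therefore at most

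$$\sum_{v\ge v_{l+1}}2^{n/2-v}\le2^{-l}.$$

By (17), the conditional probability of $\{T_n\ge\frac12\}$ has mean at most $2^{1-l}$ over $u$. By the Borel–Cantelli lemma, for almost every $u$,

$$P^n_{f,u}(T_n<\tfrac12)\ge\tfrac12(1-1/k)^n\qquad\text{for infinitely many }n.$$

Hence $e(P_{f,u},\frac12)\le-\log(1-1/k)$, and $k$ is arbitrary.
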